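# Sharp Mistake Bounds for Approximating the Maximum Margin in a Given Number of Runs

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many mistakes an incremental learner must make to reach a fraction $1-\alpha$ of the maximum margin $\gamma$ when it may be run to convergence $k$ times. The patterns lie in the unit ball, the dimension is unrestricted and the order of presentation is the least favourable one. For fixed $k$ and a fixed interval known to contain $\gamma$, we find the minimax number of mistakes of deterministic learners up to a factor $1+o(1)$ as $\alpha\to0$. It is an explicit constant times $\alpha^{-2^k/(2^k-1)}$. The lower bound allows unlimited memory and computation, yet it is attained by a Perceptron-like rule controlled by mistake counts alone. We also show that successive runs of the MICRA algorithm are optimal up to an absolute constant, for all $k$ at once and even among randomised learners, provided $\gamma\le1/2$ and $\alpha$ is small compared with the relative uncertainty in $\gamma$.

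## 1. Introduction

Several variants of the Perceptron approximate the maximum margin hyperplane while processing one pattern at a time. For patterns in the unit ball, ALMA (Gentile, 2001), aggressive ROMMA (Li & Long, 2002) and the algorithm described by Har-Peled (2015) reach margin $(1-\alpha)\gamma$ after $O(\alpha^{-2}\gamma^{-2})$ mistakes without knowing $\gamma$. Tsampouka and Shawe-Taylor (2007) introduced MICRA, whose learning rate and margin threshold are powers of the number of mistakes. In their experiments MICRA needed fewer updates than ALMA and aggressive ROMMA, especially when its threshold decayed slowly. Its parameters, however, were chosen for each dataset, and the authors note that this takes skill.

We ask how much such tuning can gain once the trial runs are paid for, and how much more could be gained by looking at the patterns instead of merely counting mistakes. We answer both questions for the worst order of presentation in unrestricted dimension. With one, two and three runs the optimal number of mistakes grows like $\alpha^{-2}$, $\alpha^{-4/3}$ and $\alpha^{-8/7}$. Our main result gives the leading constant for every fixed number of runs. A mistake-controlled rule attains it, and no deterministic learner improves on it. For margins at most $1/2$ and small $\alpha$, restricting the rule to the power laws of MICRA loses at most a constant factor, and randomisation gains at most a constant factor.

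The closest earlier results concern a known margin or logarithmically many runs. Panagiotakopoulos and Tsampouka (2011) prove a bound $O(\alpha^{-1}\gamma^{-2}\log(1/\alpha\gamma))$ for known $\gamma$, and propose successive runs of increasing accuracy for unknown $\gamma$. The lazy conditional gradient method (Braun et al., 2017) reaches accuracy $\alpha$ with $O(1/\alpha)$ calls to a separation oracle, of which $O(\log(1/\alpha))$ find no violated constraint. The lower bounds that we know of are of order $1/\alpha$ (Gärtner & Jaggi, 2009; Saha et al., 2009) and do not depend on the number of runs.

We borrow several ideas. Doubly exponential schedules appear in posted pricing (Kleinberg & Leighton, 2003) and batched bandits (Perchet et al., 2016). Steps that shrink with the remaining budget are familiar from the egg-dropping puzzle. Our lower bounds use fresh orthogonal directions (Nemirovski & Yudin, 1983) and random rotations (Woodworth & Srebro, 2016).

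Section 2 defines the model. Section 3 finds the minimax number of mistakes. Section 4 treats MICRA and randomised learners, and Section 5 concludes.

## 2. Large Margin Classifiers with Several Runs

A training set $S$ is a finite subset of the unit ball of $\mathbb R^d$, with $d$ arbitrary. Any augmentation, and the reflection of negatively labelled patterns, is taken to have been performed. The margin of a unit vector $u$ is $\min_{y\in S}u\cdot y$. Its maximum $\gamma=\gamma(S)$ is assumed positive and is attained at $u^*$. A unit vector is *$\alpha$-accurate* if its margin is at least $(1-\alpha)\gamma$.

A *learner* repeatedly proposes a unit vector $u$ and a threshold $c$. If some $y\in S$ satisfies
$$u\cdot y\le c, \tag{1}$$
the learner receives one such pattern, and this counts as a *mistake*. It has no control over which one it receives. If there is none, it is told so, and we speak of *convergence*. In that case the margin of $u$ exceeds $c$, and in particular $c<\gamma$.

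A *$k$-run learner* must output a unit vector no later than its $k$th convergence. It may store all its mistakes, perform any computation, and restart or change its parameters at any time.

A *mistake-controlled rule* starts in the direction of one pattern, which we count as a mistake, and updates by
$$u'=\frac{u+\eta_{\rm eff}\,y}{\|u+\eta_{\rm eff}\,y\|}. \tag{2}$$
Here $\eta_{\rm eff}>0$ and $c$ depend only on the numbers of mistakes in the current and earlier runs. The algorithm MICRA$^{\epsilon,\zeta}$ uses $\eta_{\rm eff}=\eta t^{-\zeta}$ and $c=\beta t^{-\epsilon}$ after $t$ mistakes. For any such rule $u\cdot u^*\ge\gamma$ initially, and (1) and (2) give
$$u'\cdot u^*\ \ge\ \frac{u\cdot u^*+\eta_{\rm eff}\gamma}{\sqrt{1+2\eta_{\rm eff}c+\eta_{\rm eff}^2}}\ >0. \tag{3}$$

Throughout we write
$$q_j=2^j-1,\qquad q=q_k,\qquad K_0=1,\qquad K_j=q_jK_{j-1}^2,\qquad \phi(s)=2(s^{-2}-1).$$
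Note that $q_{j+1}=2q_j+1$.

## 3. The Minimax Number of Mistakes

Fix $0<L<U\le1$. Let $N_k(\alpha)$ be the least $T$ such that some deterministic $k$-run learner outputs an $\alpha$-accurate vector after at most $T$ mistakes whenever $L\le\gamma(S)\le U$.

**Theorem 1** *For fixed $k\ge1$, $L$ and $U$, as $\alpha\to0$,*
$$N_k(\alpha)=(1+o(1))\,(K_kJ)^{1/q}\,\alpha^{-1-1/q},\qquad J=\int_L^U\phi(s)^q\,\frac{ds}{s}.$$
*The upper bound is attained by a mistake-controlled rule.*

**Proof of the upper bound** The rule maintains a number $V$, initially $1$, such that $u\cdot u^*\ge\gamma/V$. In particular $V\ge\gamma\ge L$. With a threshold $c=(1-\sigma)V$, $0<\sigma<1$, it uses the rate $\eta_{\rm eff}=(V-c)/(1-cV)$. This is the step of Gilbert (1966) and of aggressive ROMMA, with $u\cdot y$ and $\|y\|$ replaced by their largest possible values.

Put $Q=1-2cV+V^2$. Then
$$\frac1V+\eta_{\rm eff}=\frac{Q}{V(1-cV)},\qquad 1+2\eta_{\rm eff}c+\eta_{\rm eff}^2=\frac{(1-c^2)Q}{(1-cV)^2}.$$
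By (3), after a mistake we may therefore replace $V$ by $V'$, where
$$V'^2=V^2\,\frac{1-c^2}{Q}=V^2\left(1-\frac{2\sigma^2}{\phi(V)+4\sigma}\right). \tag{4}$$

Fix $\delta>0$ and put $\psi=\phi+\delta$. By (4) and the uniform continuity of $\phi$ on $[L,1]$, there is $s_0>0$ such that a mistake at threshold $c=Ve^{-s}$ gives
$$\ln(V/V')\ge s^2/\psi(W) \tag{5}$$
whenever $0<s\le s_0$ and $V\le W\le\min(1,Ve^{s_0})$.

Define $G_j(\nu)=\alpha(\alpha\nu)^{q_j}/K_j$. Then $G_0=\alpha$ and $G_{j+1}'=G_j^2$, so for $n\ge1$ and $w>0$
$$G_{j+1}(n/w)-G_{j+1}((n-1)/w)\le G_j(n/w)^2/w. \tag{6}$$
Put $H(V)=\int_L^V\psi(s)^q\,ds/s$ and $U_\delta=\min(1,(1+\delta)U)$. Let $T$ be the least integer with $G_k(T)>H(U_\delta)$.

While $V>U_\delta$ the rule uses $c=U$. It cannot converge at this threshold, and by (4) this stage takes a number of mistakes bounded independently of $\alpha$. The rule then sets a counter $n=T$, which drops by one at each mistake. In a run that is to be followed by $j$ further runs it uses
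$$c=Ve^{-s},\qquad s=G_j(n/\psi(W)).$$
Here $W=V$ in the first run, and $W$ is frozen at the first convergence. The vector $u$ and the number $V$ are kept between runs. All rates and thresholds are functions of the mistake counts.

For $j<k$ we have $s\le G_j(T/\delta)=O(\alpha^{1-q_j/q})$, which is below $s_0$ for small $\alpha$. After the first convergence $V\ge\gamma>We^{-s_0}$. Hence (5) always applies. We show that $n$ never reaches zero.

In the first run, since $\psi$ is decreasing, a mistake lowers $H(V)$ by at least
$$\psi(V)^{q-1}G_{k-1}(n/\psi(V))^2=G_{k-1}(n)^2\ge G_k(n)-G_k(n-1).$$
So $0\le H(V)<G_k(n)$ persists, which forces $n>0$.

Consider a later run, to be followed by $j$ runs. Let $c'$ be the threshold at the preceding convergence. The inequality
$$\ln(V/c')\le G_{j+1}(n/\psi(W))$$
holds with equality when the run begins, and (5) and (6) preserve it. Since $c'<\gamma\le V$, again $n>0$.

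Thus all $k$ runs converge within $T+O(1)$ mistakes. The last threshold is $Ve^{-\alpha}\ge(1-\alpha)\gamma$, so the final vector is $\alpha$-accurate. Finally, $T\sim(K_kH(U_\delta))^{1/q}\alpha^{-1-1/q}$, and $H(U_\delta)\to J$ as $\delta\to0$. $\square$

For the lower bound an adversary builds the training set as the learner proceeds. Each convergence it announces restricts all later patterns. To obtain the sharp constant, it must still be able to lower the margin slowly through almost the whole interval which that convergence leaves open.

Call $(Y,p,x)$ a *position* if $Y$ is a finite subset of the unit ball, $x\in Y$, $p\in\operatorname{span}Y$ and
$$p\cdot(x-p)=0,\qquad x\cdot y\ge\|x\|^2,\qquad p\cdot y\ge\|p\|^2\qquad(y\in Y).$$
Then $\gamma(Y)=\|x\|$. Put $Z=\|x-p\|^2=\|x\|^2-\|p\|^2$, and for $0\le g<Z$ define
$$x[g]=x-\frac gZ(x-p),\qquad\text{so that}\qquad\|x[g]\|^2=\|x\|^2-2g+g^2/Z. \tag{7}$$

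**Lemma 1** *Let $0<g<Z$ and $g(1-g/Z)\le\rho^2\le1-\|x\|^2$, and let $e$ be a unit vector orthogonal to $Y$. Put*
$$y=x[g]+\rho e,\qquad\theta=\frac{g}{g^2/Z+\rho^2},\qquad x'=x+\theta(y-x).$$
*Then $(Y\cup\{y,x'\},p,x')$ is a position, and $\|x\|^2-\|x'\|^2=\theta g\le\min(g,g^2/\rho^2)$.*

**Proof** We have $0<\theta\le1$, $x\cdot(y-x)=-g$ and $\|y-x\|^2=g/\theta$. Hence $x'\perp y-x$ and $x'\cdot y=\|x'\|^2=\|x\|^2-\theta g$. Both new patterns lie in the unit ball, and $p\cdot y=p\cdot x'=\|p\|^2$. Since $x'=x[\theta g]+\theta\rho e$, every $z\in Y$ satisfies
$$x'\cdot z\ge(1-\theta g/Z)\|x\|^2+(\theta g/Z)\|p\|^2=\|x'\|^2.\qquad\square$$

We call this a *move of depth $g$*. The adversary always takes $e$ orthogonal also to every vector the learner has produced so far.

Start from a position $(Y_0,p,x_0)$ with value $Z_0$. Let $P$ be the orthogonal projection onto the span of $Y_0$ and the learner's vectors up to that time. Apart from a multiple of $e$, a move multiplies $x-p$ by the same factor as $Z$. So after any sequence of moves
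$$P\,x[h]=x_0[Z_0-Z+h]\qquad(0\le h<Z). \tag{8}$$

Fix $\tau>0$ and $0<\delta<1/4$ with $L+\delta<U-\delta$. Let $T=\lfloor\tau\alpha^{-1-1/q}\rfloor$ and define
$$F_0=(1+\delta)\alpha,\qquad F_j(\nu)=\frac1{1-2\delta}\int_0^\nu F_{j-1}^2+\delta^{-2}F_{j-1}(\nu). \tag{9}$$
Then $F_j(\nu)/\alpha$ is a polynomial of degree $q_j$ in $\alpha\nu$, with nonnegative coefficients independent of $\alpha$. Its leading coefficient $\lambda_j$ tends to $1/K_j$ as $\delta\to0$.

For $j<k$ we have $F_j(T/\phi(W))\to0$ as $\alpha\to0$, uniformly in $W\in[L,U-\delta]$. Below, $\alpha$ is small enough for these quantities to lie under any required constant depending on $\delta,k,L,U$.

Suppose that $\|x\|\le W$ with $W\in[L,U-\delta]$, and let $h$ satisfy $W^2F_0\le h\le\min(\delta Z,1-W^2)$. The *response at depth $h$* is defined as follows, with $\rho^2=1-W^2$ in each move.

1. If the learner proposes $(u,c)$ and $Y$ contains a mistake, return it.
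2. Otherwise, if $u\cdot x[h]\le c$, make a move of depth $h$ and return $y$.
3. Otherwise announce convergence. Then $u\cdot z>c$ for all $z$ in $Y$ and on the segment $[x,x[h]]$.
4. If the learner instead outputs $u$, make a move of depth $g_0=W^2F_0$ and stop.

In case 4 the output is not $\alpha$-accurate. Indeed, the new margin satisfies $W^2\ge\gamma^2\ge\|x\|^2-g_0^2/\rho^2$, and $(2-\delta)(1+\delta)>2$. So for small $\alpha$, (7) gives
$$(u\cdot y)^2\le\|x[g_0]\|^2\le\gamma^2-(2-\delta-g_0/\rho^2)g_0\le(1-2\alpha)\gamma^2<(1-\alpha)^2\gamma^2.$$

**Lemma 2** *Let $0\le j<k$, $1\le n\le T$, $W\in[L,U-\delta]$ and $g=W^2F_j(n/\phi(W))$. Suppose that the position $(Y_0,p,x_0)$ has $\|x_0\|\le W$ and $Z_0\ge g/\delta$, and that the learner has $j$ runs left. Then the adversary can force either $n$ further mistakes or an output that is not $\alpha$-accurate for the final set. Its answers are correct for the final set, and $P$ maps every added pattern into the segment $I=[x_0,x_0[g]]$.*

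**Proof** For $j=0$ the learner must output at once, and case 4 applies.

Let $j\ge1$ and write $\phi=\phi(W)$. When $m$ mistakes remain to be forced, the adversary responds at depth
$$h=W^2F_{j-1}(m/\phi)\le\delta^2g.$$
After announcing convergence it follows the strategy for $j-1$ and $m$. By induction, all later patterns then project into $[x,x[h]]$ on a subspace containing $u$ and the range of $P$. Hence the announcement stays correct. It remains to ensure that at each response
$$Z\ge\delta g\qquad\text{and}\qquad Px,\ Px[h]\in I. \tag{10}$$

By Lemma 1, the moves of case 2 lower $\|x\|^2$ in total by at most
$$\frac{2W^2}{\phi}\sum_{m=1}^nF_{j-1}(m/\phi)^2\le2W^2\left(\int_0^{n/\phi}F_{j-1}^2+F_{j-1}(n/\phi)\right)\le(2-4\delta)g. \tag{11}$$
Here we used $F_{j-1}(n/\phi)\le\phi$ and (9).

As long as $Z_0-Z\le(1-\delta^2)g$, condition (10) follows from (8) and $Z_0\ge g/\delta$. When $Z_0-Z$ first exceeds this value, it is still at most $g$. If it is smaller than $g$, the adversary makes one extra move with $\theta=1$ to reach $Z=Z_0-g$ exactly, without showing the pattern to the learner. Now $Px=x_0[g]$. The adversary then replaces $p$ by $\tilde p=x_0[g]$.

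We check that this gives a position. Put $\mu=1-g/Z_0$, so that $\tilde p=p+\mu(x_0-p)$ and $\|\tilde p\|^2=\|p\|^2+\mu^2Z_0$. We have $\tilde p\cdot(x-\tilde p)=0$ because $Px=\tilde p$. For $y\in Y_0$,
$$\tilde p\cdot y\ge(1-\mu)\|p\|^2+\mu\|x_0\|^2=\|p\|^2+\mu Z_0\ge\|\tilde p\|^2.$$
Every newer pattern has $Py=p+\mu'(x_0-p)$ with $\mu'\ge\mu$. Hence $\tilde p\cdot y=\|p\|^2+\mu\mu'Z_0\ge\|\tilde p\|^2$.

The new value of $Z$ is $\mu Z_0-\mu^2Z_0=\mu g\ge(1-\delta)g$. By (11), the remaining moves of case 2 lower it by at most
$$(2-4\delta)g-(1-\delta^2)g\le(1-3\delta)g.$$
So $Z\ge\delta g$ persists. Moreover, from now on $Px=Px[h]=\tilde p\in I$. This proves (10). $\square$

**Proof of the lower bound** Start from $Y=\{x\}$ and $p=0$, with $\|x\|=U-\delta$. The adversary aims to force $T$ mistakes. When $m$ of them remain, it takes $W=\|x\|$ and responds at depth $h=W^2F$, where $F=F_{k-1}(m/\phi(W))$. At the first convergence it switches to Lemma 2 with $j=k-1$ and $n=m$. Dimension $2(T+k)+3$ suffices for all the moves.

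Suppose that $W$ stays above $L+\delta$ during the first run. By (7) and Lemma 2, the final squared margin is then at least $W^2-2h\ge L^2$. So on a set with margin in $[L,U]$ the learner makes $T$ mistakes or fails, and $N_k(\alpha)\ge T$.

To control $W$, put $\hat H(W)=\int_{L+\delta}^W\phi(s)^q\,ds/s$. A move multiplies $W^2$ by at least $1-2F^2/\phi(W)$. For small $\alpha$ it therefore lowers $\hat H$ by at most
$$(1+\delta)\phi(W)^{q-1}F^2\le(1+\delta)\alpha^2\Big(\lambda_{k-1}^2(\alpha m)^{q-1}+C\sum_{0\le i<q-1}(\alpha m)^i\Big),$$
with $C$ independent of $\alpha$, $m$ and $W$. The sum of these bounds over $m\le T$ tends to $(1+\delta)\lambda_{k-1}^2\tau^q/q$. Hence $W$ stays above $L+\delta$ for small $\alpha$, provided
$$\tau^q<\frac{q\,\hat H(U-\delta)}{(1+\delta)\lambda_{k-1}^2}.$$
As $\delta\to0$ the right side tends to $qK_{k-1}^2J=K_kJ$. This completes the proof of Theorem 1. $\square$

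**Remark 1** The lower bound also holds for cyclic presentation of a list with repetitions, where each scan resumes at the point at which the last one stopped. List the adversary's mistakes in the order returned, followed by the whole final set. A deterministic learner then receives the same answers.

**Example 1** For a single run,
$$N_1(\alpha)\sim\left(L^{-2}-U^{-2}-2\ln(U/L)\right)\alpha^{-2}.$$
For $U=1$ and $L\to0$, the coefficient in Theorem 1 is asymptotic to $2(K_{k-1}^2/2)^{1/q}L^{-2}$. Table 1 lists the first values.

*Table 1. The minimax number of mistakes for $U=1$, as $\alpha\to0$ and then $L\to0$.*

| runs $k$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $L^2N_k(\alpha)$ | $\alpha^{-2}$ | $1.59\,\alpha^{-4/3}$ | $2.48\,\alpha^{-8/7}$ | $3.32\,\alpha^{-16/15}$ |

## 4. MICRA and Randomised Learners

The rule of Theorem 1 is not a power law, and the theorem keeps $k$ and the interval fixed. We now obtain bounds with absolute constants. Let $0<\alpha<\kappa\le1/2$, where $\kappa$ is the relative uncertainty in $\gamma$, and put
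$$\Lambda=(\kappa/\alpha)^{1/q}.$$

**Theorem 2**

*(a) MICRA$^{1/2,1/2}$ with $\eta=1$ and $\beta=(1-\alpha)/\alpha$ converges after at most $1/(\alpha^2\gamma^2)$ mistakes, at a threshold of at least $(1-\alpha)\gamma$.*

*(b) If $(1-\kappa)U\le\gamma\le U$, then MICRA$^{2\kappa,1}$, with $\eta$ and $\beta$ determined by $\alpha,\kappa,U$, converges after at most $1280\,\kappa/(\alpha^2\gamma^2)$ mistakes, at a threshold of at least $(1-\alpha)\gamma$.*

*(c) Under the assumption of (b), at most $k$ runs of MICRA give an $\alpha$-accurate vector with at most $5120\,\Lambda/(\alpha\gamma^2)$ mistakes in total. Only mistake counts pass from one run to the next. For $\kappa=1/2$ no knowledge of $\gamma$ is needed.*

**Proof** Write $c_t=\beta t^{-\epsilon}$, $\eta_t=\eta t^{-\zeta}$ and $r_t=c_t\,(u_t\cdot u^*)/\gamma>0$. Then $c_t\ge r_t\gamma$, and (3) becomes
$$r_{t+1}\ge\Big(\frac t{t+1}\Big)^{\epsilon}\frac{r_t+\eta_tc_t}{\sqrt{1+2\eta_tc_t+\eta_t^2}}. \tag{12}$$

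(a) Let $r=1-\alpha=\beta/(\beta+1)$. We have $r_1\ge\beta\ge r$. If $r_t\ge r$, then
$$r_{t+1}\ge\frac{rt+\beta}{\sqrt{(t+1)(t+2\beta+1)}}\ge\frac{rt+\beta}{t+\beta+1}=r.$$
So every threshold reached satisfies $\beta/\sqrt t\ge(1-\alpha)\gamma$, which gives both claims.

(b) Put $L=(1-\kappa)U$ and
$$A=8\kappa/\alpha,\qquad b=5A/L^2,\qquad t_0=2b/\alpha,\qquad\eta=2A/L,\qquad\beta=Ut_0^{2\kappa}.$$
We prove by induction that $r_t\ge1-\alpha/2-b/t$. This bound implies $c_t\ge(1-\alpha)\gamma$, because $c_t\ge U$ for $t\le t_0$ and $r_t\ge1-\alpha$ for $t>t_0$.

The bound is trivial for $t\le b$. Suppose that it holds at some $t>b-1$. Then $t\ge A$ and $\eta_tc_t\ge A/t$. Using $\sqrt{1+z}\le1+z/2$ and $(1+1/t)^{-2\kappa}\ge1-2\kappa/t$ in (12), we get
$$1-r_{t+1}\le\frac{2\kappa}t+\frac\alpha2\,\frac t{t+A}+\frac{b+\eta^2/(2t)}{t+A}.$$
The first two terms sum to at most $\alpha/2$, since $t\ge A$. The third is at most $b/(t+1)$, since $\eta^2\le b(A-1)$. This closes the induction.

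Every threshold reached is thus at least $(1-\alpha)\gamma\ge(1-\kappa)^2U$. Hence
$$t\le(1-\kappa)^{-1/\kappa}t_0\le4t_0=320\,\kappa/(\alpha^2L^2),$$
and $L\ge\gamma/2$ gives the claim.

(c) Put $a_i=2^i\Lambda^{q_i}\alpha$, and let $m\le k$ be the least index with $a_m\ge\kappa$. Perform runs of type (b) with accuracies $a_{m-1},\dots,a_0=\alpha$. A run of accuracy $a$ that converges at threshold $c$ shows that $c<\gamma\le c/(1-a)$. The next run uses this interval.

The run of accuracy $a_i$ therefore starts with uncertainty at most $a_{i+1}$. Its number of mistakes is at most
$$1280\,\frac{a_{i+1}}{a_i^2\gamma^2}=1280\cdot2^{1-i}\frac{\Lambda}{\alpha\gamma^2}.$$
Summing gives the bound. For $\kappa=1/2$ the first run may be replaced by one of type (a). $\square$

**Remark 2** By (a) and Example 1, for a single run with $U=1$, MICRA$^{1/2,1/2}$ attains the optimal leading constant in the limit $L\to0$. Part (b) takes the exponent $\epsilon$ proportional to the uncertainty in $\gamma$, and its cost is proportional to $\epsilon$. This agrees qualitatively with Table 2 of Tsampouka and Shawe-Taylor (2007), where the number of updates falls as $\epsilon$ is reduced.

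**Theorem 3** *Let $U\le1/2$, $\kappa\le1/2$, $\alpha\le\kappa/5$ and $k,T\ge1$. For every randomised $k$-run learner there are a fixed training set with $(1-\kappa)U\le\gamma\le U$ and a rule for selecting mistakes such that the probability of an $\alpha$-accurate output after at most $T$ mistakes is at most $2500\,T\alpha U^2/\Lambda$.*

**Proof** We may assume that the stated bound is below one. We construct nested random training sets, analyse learners confined to the coordinates they have seen, and then remove that restriction.

*The training sets.* Put $M=\lceil(\alpha U)^{-2}\rceil$ and $D=\lceil8\alpha M\rceil\le10\alpha M$. For $0\le i\le M$ let $s(i)=\lceil2U^2i^2/M\rceil$. Then $s(0)=0$ and $0\le s(i+1)-s(i)\le1$. Also $s(i)\le3U^2i^2/M$ for $i\ge D$.

For integers $M\le a\le\ell\le2M$ define, in $\mathbb R^{2M}$,
$$y_{a,\ell}=\frac{U\sqrt M}{\ell}\left(\sum_{i=1}^ae_i+\frac{\ell-a}{s(\ell-a)}\sum_{i=a+1}^{a+s(\ell-a)}e_i\right),$$
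where the second term is absent if $a=\ell$. The coordinates sum to $U\sqrt M$, and the squared norm is at most $U^2+1/2\le3/4$. Call $a+s(\ell-a)$ the *end* of the pattern. It is at most $\ell$ and is nondecreasing in $a$. Order the patterns by their ends, breaking ties in a fixed way, and always select the first mistake.

We choose integers $D_0>\dots>D_r=D$ as follows. If $\Lambda<20$, take $r=0$. Otherwise take $r=k$, let $\Gamma\ge4$ be the largest power of two not exceeding $\Lambda/5$, and put
$$D_{k-i}=2^{-i}\Gamma^{q_i}D.$$
In both cases $D_0\le2\kappa M$, and each ratio $D_{j-1}/D_j$ is an even integer.

Let $n_0=M$. Choose the increments $n_j-n_{j-1}$ independently and uniformly from $\{1,\dots,D_{j-1}/2\}$, and put $h_j=n_j+D_j$. The sequence $h_j$ is nonincreasing. Let $S_0$ consist of the patterns with $\ell\le h_0$. Let $S_j$ consist of those patterns of $S_{j-1}$ which have end at most $n_j$ or have $\ell\le h_j$.

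Write $S=S_r$ and $h=h_r$. All patterns of $S$ are supported on the first $h$ coordinates, and $y_{h,h}\in S$. Hence
$$\gamma(S)=U\sqrt{M/h}\in((1-\kappa)U,\,U).$$

Let $E_n=\operatorname{span}(e_1,\dots,e_n)$. The sets have the following property.

(P) *If $n\ge n_j$, $v\in E_n$ and $S_j$ contains a mistake for $(v,c)$, then it contains one with end at most $n+s(D_j)$.*

To see this, let $y_{a,\ell}\in S_j$ be a mistake with end above $n$. Then $n<\ell\le h_j$. If $a<n$, its end is at most $n+s(\ell-n)\le n+s(D_j)$ by monotonicity. If $a\ge n$, then $y_{n,\ell}\in S_j$ has the same first $n$ coordinates. So it is also a mistake, and its end is $n+s(\ell-n)$.

*Confined learners.* Define the *frontier* as the maximum of $M$ and the ends of the mistakes so far. A deterministic learner is *confined* if it always proposes a vector in $E_n$, of any length, where $n$ is the frontier. We claim that, except with probability $2400\,T\alpha U^2/\Lambda$, the first $T$ mistakes of a confined $k$-run learner on $S$ have ends at most $h-D/2$.

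If $\Lambda<20$, then $T<1/(120\alpha U^2)$. By (P), the frontier advances by at most $Ts(D)\le30T\alpha U^2D<D/2$, which proves the claim.

Let $\Lambda\ge20$. Call $j$ *bad* if one of the first $T$ mistakes in the execution on $S_{j-1}$ has its end in $(n_j,n_j+s(D_j)]$. That execution is determined by $n_1,\dots,n_{j-1}$. So the probability that some $j$ is bad is at most
$$\sum_{j=1}^k\frac{2Ts(D_j)}{D_{j-1}}\le\frac{6TU^2}M\sum_{i\ge0}\frac{2^{1-i}D}{\Gamma}\le\frac{2400\,T\alpha U^2}{\Lambda}.$$

Suppose that no $j$ is bad. We show by induction that on $S_j$, each of the first $T$ mistakes which is preceded by fewer than $j$ convergences has end at most $n_j$. For $j=0$ there is nothing to prove.

The executions on $S_{j-1}$ and $S_j$ agree until the former first receives a mistake with end above $n_j$. If this is not among its first $T$ mistakes, we are done. Otherwise, by induction, at least $j-1$ convergences precede it. The current proposal lies in $E_{n_j}$. Since $j$ is not bad, $S_{j-1}$ contains no mistake with end at most $n_j+s(D_j)$. By (P), its subset $S_j$ contains no mistake at all. So the execution on $S_j$ converges here, for at least the $j$th time, which completes the induction. Taking $j=k$ proves the claim, since $n_k=h-D$.

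*Arbitrary learners.* We choose a small $\rho_0>0$, then a much smaller $\omega>0$, then a large dimension $d$. Let $\Phi:\mathbb R^{2M}\to\mathbb R^d$ be a uniformly random linear isometry, and let $\rho$ be uniform on $[0,\rho_0]$. Take $\Phi$, $\rho$ and $S$ independent. Let $\mathcal L\subset\mathbb R^d$ be a lattice with covering radius at most $\omega$. The training set is
$$\tilde S=\{\Phi y+z:\ y\in S,\ z\in\mathcal L,\ \|z\|\le\rho\}.$$
Its margin lies in $[\gamma(S)-\rho_0,\gamma(S)]$. For small $\rho_0$ it therefore lies in the unit ball and has its margin in the required interval.

To select a mistake, take the first $y$ for which some $\Phi y+z\in\tilde S$ satisfies (1). Use the shortest such $z$, with ties broken in a fixed way. Given $y$, the returned vector depends only on $\Phi y$, $u$ and $c$. For every unit $u$, the minimum of $u\cdot z$ over the admissible $z$ lies in $[-\rho,-\rho+2\omega]$.

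Fix the learner's random choices and define an *ideal* execution. At frontier $n$, let $v$ be the projection of $\Phi^{\mathsf T}u$ onto $E_n$. Take the first $y\in S$ with $v\cdot y\le c+\rho$, and announce convergence if there is none. Otherwise return $\Phi y+z$, with the shortest $z\in\mathcal L$ that makes this a mistake. For fixed $\Phi$ and $\rho$, this is the execution of a confined learner on $S$.

A successful execution has at most $T+k$ proposals and one output. Consider two exceptional events for the first $T+k+1$ vectors of the ideal execution.

The first is that $|v\cdot y-c-\rho|\le3\omega$ for some proposal and some $y\in S_0$. For fixed $\Phi$, the pair $(v,c)$ is determined by the earlier answers, each of which is an element of $S_0$ or a convergence. The number of possible pairs is thus bounded independently of $\omega$ and $d$, and the list of them does not depend on $\rho$. So this event has probability $O(\omega/\rho_0)$.

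The second is that $\|\Phi^{\mathsf T}u-v\|>\omega$ for one of the vectors. Given $S$ and $\rho$, the history up to frontier $n$ depends only on the first $n$ columns of $\Phi$. Conditionally on these, each other column is a uniform unit vector in their orthogonal complement. Hence $\mathbb E\|\Phi^{\mathsf T}u-v\|^2\le2M/(d-2M)$, and this event has vanishing probability as $d\to\infty$.

Choose $\omega$ and $d$ so that the two probabilities sum to at most $100\,T\alpha U^2/\Lambda$. Outside these events the real and ideal executions agree. If moreover the frontier at the output is $n\le h-D/2\le(1-2\alpha)h$, then the margin of the output is at most
$$u\cdot\Phi y_{h,h}\le\gamma(S)\sqrt{n/h}+\omega\le\gamma(S)\sqrt{1-2\alpha}+\omega.$$
For small $\rho_0$ and $\omega$ this is less than $(1-\alpha)\gamma(\tilde S)$.

The probability of success is therefore at most $2500\,T\alpha U^2/\Lambda$. Averaging over the learner's random choices yields one fixed $\tilde S$ with the same bound. $\square$

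Theorems 2(c) and 3 together give the following.

**Corollary 1** *Let $U\le1/2$, $\kappa\le1/2$ and $\alpha\le\kappa/5$. Consider randomised $k$-run learners that must be $\alpha$-accurate with probability at least $1/2$ whenever $(1-\kappa)U\le\gamma\le U$. For every $k\ge1$, the least budget of mistakes they need is*
$$\Theta\left(\frac1{\alpha U^2}\Big(\frac\kappa\alpha\Big)^{1/(2^k-1)}\right),$$
*with absolute constants, and successive runs of MICRA attain it. In particular, $\log_2\log_2(\kappa/\alpha)-O(1)$ runs are necessary and sufficient for $O(\alpha^{-1}U^{-2})$ mistakes.*

## 5. Conclusions

For a fixed number of runs and a fixed range of margins, a rule that only counts its mistakes matches the best deterministic learner to leading order as $\alpha\to0$. In the range of Corollary 1, the power laws of MICRA come within an absolute constant of every randomised learner. The $\alpha^{-2}$ dependence of single-run algorithms is therefore unavoidable unless the margin is nearly known in advance, whereas one trial run already reduces it to $\alpha^{-4/3}$.

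These are worst-case results. The lower bounds use high dimension and an unfavourable order of presentation, and they do not cover methods that can request the most violated pattern. The leading constant for randomised learners remains open.
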